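# Testing for multimodality in the plane — the null distribution of the excess mass statistic in the fixed design case

Claude

*Autonomous unpublished manuscript*

## Abstract

For regression on a regular planar grid with Gaussian errors, we find the null distribution of the excess mass statistic that compares one convex set with the union of two, maximized over an interval of levels. When the level curves are smooth and positively curved, the statistic has exact order $n^{-4/7}$ and is deterministic to first order. Its fluctuations have order $n^{-9/14}(\log n)^{-1/2}$ and follow a Gumbel law. The norming constants are given by three universal numbers and three integrals along the level curves. As a consequence, a parametric bootstrap yields a consistent test with asymptotically exact level.

*Key words:* Excess mass; Multimodality; Convex sets; Extreme values; Strong approximation; Bootstrap.
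*MSC:* 62G10, 62G20, 60G70

## 1 Introduction

Suppose that an image is recorded at the centres $X_1,\dots,X_n$ of the $n=N^2$ pixels of the unit square, with responses

$$Y_i=m(X_i)+\sigma\varepsilon_i,\qquad \varepsilon_i\ \text{iid } N(0,1). \tag{1.1}$$

A basic question is whether the level sets $C(\lambda)=\{m\ge\lambda\}$ consist of one convex cluster or need two. The excess mass approach of Hartigan [12] and Müller and Sawitzki [15] provides a statistic for this question that involves no bandwidth. To use it as a test, one needs its null distribution.

On the line this is well understood. For densities the statistic is equivalent to the dip [13]. Cheng and Hall [6,7] calibrated it through its limit law, which at a smooth mode appears on the scale $n^{-3/5}$.

Less is known in higher dimensions. Polonik [16] introduced the multivariate statistic and gave upper bounds for it, and Polonik and Wang [17] carried the approach to random design regression. For fixed design, Wang [18, Theorem 4.2] gave the null bound $o_P(n^{-1/2})$ and left open both the true rate and the asymptotic distribution. The closest distributional result is that of Berthet and Einmahl [1]. It concerns the maximizing set at a single level, when that set converges at the cube-root rate. As far as we know, no limit law for the test statistic has been obtained in any dimension above one when the level sets are regular.

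We solve this problem in the plane, which is the only dimension above one where convex sets form a Donsker class [10]. The answer differs in kind from the univariate one. The second convex set is used to fit noise along the whole level curve. At each level the statistic is therefore a sum of about $n^{1/7}$ weakly dependent terms, and the maximum over levels is that of a smooth Gaussian process.

Several of our tools are standard:

- parabolic rescaling, as in the study of random convex hulls (see, e.g., [4]);
- nearly additive functionals [19];
- Gaussian interpolation with soft maxima [5,9];
- the route from strong approximation to a Gumbel law [2].

A related variational problem in white noise, with perimeter in place of convexity, is studied in [8]. Three steps are new. They are a localization argument for unions of convex sets, a proof that the limit process is differentiable in the level, and a comparison of the grid with white noise that is finer than pixelwise coupling.

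Section 2 introduces the local problem and its constants. Section 3 gives the approximation results, and Section 4 the limit distribution and the calibration. All proofs are in the appendix. We first fix the definitions and the assumption.

**Excess mass statistic:** Let $\mathcal B_k$ be the class of unions of at most $k$ closed convex subsets of $[0,1]^2$, which may overlap.

**Definition 1.1** *Let $K_{n,\lambda}(U)=n^{-1}\sum_i (Y_i-\lambda)\mathbf 1\{X_i\in U\}$. For a compact interval $\Lambda$ of positive length, put*

$$\Delta_n(\lambda)=\sup_{U\in\mathcal B_2}K_{n,\lambda}(U)-\sup_{U\in\mathcal B_1}K_{n,\lambda}(U),\qquad T_n=\sup_{\lambda\in\Lambda}\Delta_n(\lambda).$$

This is the statistic of [18, Section 4], with the design measure as reference measure. Write $\gamma=|\nabla m|$, and write $\kappa$ for the curvature of the level curves.

**Assumption 1** *There is $\delta>0$ such that $\|m\|_{C^4}\le1/\delta$ and $\delta\le\sigma\le1/\delta$. For every $\lambda$ within $\delta$ of $\Lambda$, the set $C(\lambda)$ is a convex body at distance at least $\delta$ from the boundary of the square, and $\gamma,\kappa\ge\delta$ on $\{m=\lambda\}$.*

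The results are expressed through $L=(n/\sigma^2)^{1/7}$ and three arc length integrals over $\partial C(\lambda)$:

$$A(\lambda)=\int\kappa^{2/7}\gamma^{-1/7}ds,\qquad B(\lambda)=\int\kappa^{1/7}\gamma^{-4/7}ds,\qquad D(\lambda)=\int\kappa^{-1/7}\gamma^{-10/7}ds .$$

*Remark on notation:* We write $|E|$ for area or length. Implied constants depend only on $\delta$ and $\Lambda$. In a statement with a large parameter $M$ (or $L$), the symbol $\Xi$ denotes a fixed power of $\log M$, which may grow from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(M^{-a})$ for every $a$. Polynomially many such events hold simultaneously. All our variables have polynomially bounded moments, so the exceptional events are negligible in means and covariances. White noise is taken in a version that is continuous on Boolean combinations of boundedly many convex sets.

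## 2 The Local Excess Mass Problem

Magnify the plane by a factor of order $L$ along a level curve and of order $L^2$ across it. Measured from that curve, the boundary of a convex set becomes a function with $f''\le1$. This leads to a problem without parameters.

Let $W$ be white noise on $R^2$. A continuous function $f$ is *admissible* if $f''\le1$ in the sense of distributions. For a tuple $(f_1,\dots,f_k)$ of admissible functions we always write $g=\max_if_i$. For an interval $J$ put

$$W_J(g)=\int_J\int_0^{g(x)}dW,\qquad H_J(g)=W_J(g)-\tfrac12\int_Jg^2 .$$

**Definition 2.1** *A tuple is pinned on $J$ if its members are admissible on $R$ and vanish off $J$. Let $V_k(J)$ be the maximum of $H_J(g)$ over pinned $k$-tuples. Let $V_k(J,t)$ be the same quantity with the origin moved to height $t$, and put $\Delta(J,t)=V_2(J,t)-V_1(J,t)$.*

Pinned tuples form a compact set, so the maximum is attained. They can be concatenated, so $V_k$ is superadditive.

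**Theorem 2.1** *As $M\to\infty$ the following hold.*

(i) *$EV_k([0,M])=c_kM+O(\Xi)$ for $k=1,2$, and $c_*:=c_2-c_1>0$.*

(ii) *$\mathrm{Cov}\{\Delta([0,M],0),\Delta([0,M],t)\}=Mr(t)+O(M^{1/2}\Xi)$ uniformly in $t$. Here $v_*:=r(0)>0$, and $r(t)\to0$ as $|t|\to\infty$.*

(iii) *The function $r$ is twice continuously differentiable, and $w_*:=-r''(0)>0$.*

## 3 Asymptotic Behavior of Excess Mass Differences

Assumption 1 is in force from now on. Let $\Lambda_n\subset\Lambda$ be any set of at most $n$ levels.

### 3.1 The white noise model

Define

$$\mathcal H_\lambda(U)=L^{3/2}\{W(U)-W(C(\lambda))\}-L^5\int_{U\triangle C(\lambda)}\min(|m-\lambda|,N^{-3/10}) .$$

We call the two terms the *noise* and the *cost*. The truncation in the cost allows sums over the grid to be replaced by integrals. Let $Z_k(\lambda)$ be the supremum of $\mathcal H_\lambda$ over $\mathcal B_k$. Let $Z_k^R(\lambda)$ be the supremum when each convex set must lie between $C(\lambda+RL^{-2})$ and $C(\lambda-RL^{-2})$.

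**Lemma 3.1** *There is a power $R$ of $\log L$ such that, for $k=1,2$ and $\lambda\in\Lambda$,*

$$0\le Z_k(\lambda)-Z_k^R(\lambda)\le\Xi\quad\text{w.o.p.},\qquad EZ_k(\lambda)=c_kLA(\lambda)+O(\Xi).$$

**Theorem 3.1** *Let $\lambda_0\in\Lambda$ and let $T$ be at most a fixed power of $\log L$. Let $\zeta$ be a centred stationary Gaussian process with covariance*

$$\rho(t)=\int_{\partial C(\lambda_0)}\kappa^{1/7}\gamma^{-4/7}\,r(\kappa^{-1/7}\gamma^{-3/7}t)\,ds .$$

*There is a coupling under which, w.o.p., for all $\lambda=\lambda_0-tL^{-2}\in\Lambda_n$ with $0\le t\le T$,*

$$\big|Z_2(\lambda)-Z_1(\lambda)-c_*LA(\lambda_0)-L^{1/2}\zeta(t)\big|\le L^{1/2-1/300}.$$

Note that $\rho(0)=v_*B(\lambda_0)$ and $-\rho''(0)=w_*D(\lambda_0)$.

### 3.2 Passage to the grid

Coupling each $\varepsilon_i$ with the white noise on its pixel gives an error bound of order $n^{-5/8}$ in the excess mass. This exceeds the fluctuations we want to describe, so we compare distributions instead. Put $\mathbb X(U)=\sum_i\varepsilon_i\mathbf 1\{X_i\in U\}$ and $\mathbb Y(U)=n^{1/2}W(U)$.

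**Lemma 3.2** *For $k=1,2$ and $\lambda\in\Lambda_n$, let $\mu_{k,\lambda}:\mathcal B_k\to[-\infty,0]$ be nonrandom and not identically $-\infty$. Put*

$$\mathcal T(\mathbb X)=\max_{\lambda\in\Lambda_n}\Big\{\sup_{\mathcal B_2}(\mathbb X+\mu_{2,\lambda})-\sup_{\mathcal B_1}(\mathbb X+\mu_{1,\lambda})\Big\}.$$

*Then $P\{\mathcal T(\mathbb X)\le x\}\le P\{\mathcal T(\mathbb Y)\le x+N^{0.71}\}+o(1)$, uniformly in $x$ and in the $\mu_{k,\lambda}$. The same holds with $\mathbb X$ and $\mathbb Y$ exchanged.*

In these units the standard deviation at one level has order $N^{5/7}$, and $0.71<5/7$.

## 4 Testing for Multimodality

### 4.1 Limit distribution

Define

$$u_n(x,\lambda)=\frac{L^{9/2}\{x-c_*A(\lambda)L^{-4}\}}{\sqrt{v_*B(\lambda)}},\qquad \omega(\lambda)=\sqrt{\frac{w_*D(\lambda)}{v_*B(\lambda)}},$$

$$\Psi_n(x)=\frac{L^2}{2\pi}\int_\Lambda\omega(\lambda)\exp\{-\tfrac12(u_n(x,\lambda)_+)^2\}\,d\lambda .$$

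The main result is the following.

**Theorem 4.1** *Under Assumption 1, $u_n(\Delta_n(\lambda),\lambda)$ is asymptotically standard normal for each $\lambda\in\Lambda$, and*

$$\sup_{x\in R}\big|P(T_n\le x)-e^{-\Psi_n(x)}\big|\to0\qquad\text{as }n\to\infty.$$

*The convergence is uniform over all $(m,\sigma)$ that satisfy Assumption 1 with the same $\delta$.*

**Corollary 4.1** *We have $L^4T_n\to c_*\max_\Lambda A>0$ in probability. Suppose further that $A$ has a unique maximizer $\lambda_*$. Write $A_*,B_*,\omega_*$ for the values there, and assume that for some $a>0$ either*

(a) *$\lambda_*$ is an endpoint of $\Lambda$ and $A_*-A(\lambda)\sim a|\lambda-\lambda_*|$, or*

(b) *$\lambda_*$ is interior and $A_*-A(\lambda)\sim a(\lambda-\lambda_*)^2$.*

*With $\vartheta=c_*a/\sqrt{v_*B_*}$, let $b_n>0$ solve*

$$e^{b^2/2}=\frac{\omega_*L^{3/2}}{2\pi\vartheta b}\quad\text{in case (a)},\qquad e^{b^2/2}=\frac{\omega_*L^{7/4}}{2\sqrt{\pi\vartheta b}}\quad\text{in case (b)}.$$

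*Then, for every real $z$,*

$$P\big\{b_n\big(u_n(T_n,\lambda_*)-b_n\big)\le z\big\}\to\exp(-e^{-z}).$$

Here $b_n^2\sim\frac37\log n$ in case (a), and $b_n^2\sim\frac12\log n$ in case (b).

**Example:** Let $m(x)=-|x-x_0|^2/2$. A level circle of radius $\varrho$ has $A=2\pi\varrho^{4/7}$ and $B=2\pi\varrho^{2/7}$, so case (a) applies at the lowest level. With $\varrho$ the radius at that level,

$$T_n=2\pi c_*\varrho^{4/7}(\sigma^2/n)^{4/7}+(1+o_P(1))\,(\sigma^2/n)^{9/14}\big(\tfrac{6\pi}{7}v_*\varrho^{2/7}\log n\big)^{1/2}.$$

### 4.2 Calibration

The test can be calibrated without knowing the universal constants. Let $\hat m,\hat\sigma$ be estimators that, under Assumption 1, satisfy

$$\|\hat m\|_{C^4}=O_P(1),\qquad \|\hat m-m\|_{C^2}+|\hat\sigma-\sigma|=O_P(n^{-1/13}). \tag{4.1}$$

For instance, one may join local quartic fits of bandwidth $n^{-1/11}$ by a smooth partition of unity and use the residual variance. Let $q_\alpha^*$ be the $(1-\alpha)$-quantile of $T_n$ in model (1.1) with $(\hat m,\hat\sigma)$ in place of $(m,\sigma)$.

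**Theorem 4.2** *Let $0<\alpha<1$, and reject when $T_n>\min(q_\alpha^*,n^{-1/2})$. Under Assumption 1 the rejection probability tends to $\alpha$. It tends to $1$ for every continuous $m$ such that, for some $\lambda\in\Lambda$,*

$$\sup_{U\in\mathcal B_2}\int_U(m-\lambda)>\sup_{U\in\mathcal B_1}\int_U(m-\lambda).$$

**Remarks:** a) The results cover Gaussian errors, the plane, and one set against two. We make no claim about other error laws, dimensions or numbers of sets.

b) We have no closed form for $c_*,v_*,w_*$. As is usual for extreme value limits, the convergence may be slow.

## 5 Appendix

### 5.1 Preliminaries

**Lemma 5.1** *Let $P$ be a parallelogram and $|\varphi|\le1$. Consider the sets $E\subset P$ that are Boolean combinations of a fixed number of convex sets. There is $z_0$ such that, for $z\ge z_0$ and with probability at least $1-e^{-z^2/z_0}$, all of them satisfy*

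$$\Big|\int_E\varphi\,dW\Big|\le z(|E||P|)^{1/4}.$$

**Proof of Lemma 5.1:** By affine invariance and the entropy bound for convex sets [3,10], the class has a net of cardinality $\exp\{O((|P|/a)^{1/2})\}$ for symmetric differences of area $a$. By Dudley's bound, the expected supremum over $|E|\le a$ is $O((a|P|)^{1/4})$. The variances are at most $a$. Apply Borell's inequality with $a=2^{-j}|P|$ and sum over $j$. ◇

The Cameron–Martin formula and the Cauchy–Schwarz inequality give, for $\phi\in L^2(R^2)$ and any event $\mathcal E$,

$$P(W\in\mathcal E)\ge e^{-\|\phi\|^2}P(W+\phi\in\mathcal E)^2. \tag{5.1}$$

We treat two problems together. The *flat problem* is that of Section 2 on $[-M,M]$, restricted to $|g|\le M^4$. Pinned tuples satisfy this bound automatically.

For the *curved problem*, fix $\lambda$ and a disc $O$ lying well inside all the level sets. In polar coordinates $(\varrho,\theta)$ about the centre of $O$, let $\partial C(\lambda)$ be $\varrho=1/u(\theta)$. Put

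$$x=L\int_0^\theta\kappa^{3/7}\gamma^{2/7}ds,\qquad y=L^2\beta(\theta)\{u(\theta)-1/\varrho\}.$$

Here $\beta$ is chosen so that the normal derivative of $y$ on $\partial C(\lambda)$ is $L^2\kappa^{-1/7}\gamma^{4/7}$. Then $x$ ranges over $[0,S]$ with $S\asymp L$. Let $\eta(x)=\kappa^{-1/7}\gamma^{-3/7}$. We have $\eta'=O(1/L)$ and $\int_0^S\eta\,dx=LA(\lambda)$. For $|y|\le L^{0.9}$, with $dz$ the area element,

$$L^3dz=\eta^2\{1+O(|y|L^{-2})\}\,dx\,dy,\qquad L^2(m-\lambda)=-\eta^{-1}y\{1+O(|y|L^{-2})\}. \tag{5.2}$$

A curve $\varrho=1/\tilde u(\theta)$ is convex exactly when $\tilde u''+\tilde u\ge0$. For the curve $y=f(x)$ this reads

$$f''+pf'+qf\le1,\qquad p=O(L^{-1}),\quad q=O(L^{-2}). \tag{5.3}$$

The right side is $1$ because, with our scales, a tangent to $\partial C(\lambda)$ has $y''=1$ at the point of contact.

In the curved problem, admissibility means (5.3), we require $|g|\le L^{0.9}$, and we take $M=S$. The quantity $H_J(g)$ is the contribution to $\mathcal H_\lambda$ from the sector over $J$. The noise induces a standard white noise in $(x,y)$. When both problems are in play, the flat quantities built from it carry a superscript $0$.

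An admissible $f$ has the following properties, for $b\ge1$.

- **(F1)** If $f(a),f(a')\ge-b$, then $f\ge-2b-(a'-a)^2$ on $[a,a']$.
- **(F2)** If $f\ge-b$ on $[a-2,a+2]$ and $f\le b$ somewhere in $[a-1,a+1]$, then $f(a)$ and $f'(a\pm)$ are $O(b)$.
- **(F3)** If $|f(a)|,|f'(a\pm)|\le b$, then $f(x)\lesssim(b+|x-a|)^2$. On either side of $a$, $f$ can be replaced by an admissible continuation that is $O(b^2)$ and vanishes beyond distance $O(b)$.

In the flat problem these follow from the concavity of $f-x^2/2$; the continuation can be taken with $|f''|\le1/2$. In the curved problem we need them only for lengths and values of $b$ up to $\Xi$. On such an interval take a solution $\varphi=1+o(1)$ of the homogeneous equation. In the variable $\int\varphi^{-2}e^{-\int p}dx$, condition (5.3) becomes $(f/\varphi)''\le1+o(1)$, and the same arguments apply.

Next, put $\xi=(\log M)^3$. There is a constant $c>0$ such that, w.o.p. in both problems, all intervals $I$ with $|I|\le1$ and all admissible pairs satisfy

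$$-\xi-c^{-1}\int_Ig^2\le H_I(g)\le\xi-c\int_Ig^2. \tag{5.4}$$

To see this, split the region between $0$ and $g$ into its part with $|y|\le1$ and its parts with $2^{j-1}<|y|\le2^j$, of areas $a_j$. Each part is a Boolean combination of boundedly many convex sets, in a parallelogram of rescaled area $O(2^j)$. (In the flat problem, first apply the shear $y\mapsto y-x^2/2$.) By Lemma 5.1 its noise is $O((2^ja_j)^{1/4}\log M)$, while for $j\ge1$ its cost has order $2^ja_j$. There are $O(\log M)$ parts, and (5.4) follows.

Finally we compare the two problems. Let $R'$ be a power of $\log L$. By (5.2) and Lemma 5.1, w.o.p. all tuples bounded by $R'$ satisfy

$$H_J(g)=\int_J\eta\,dH^0(g)+O(\Xi/L), \tag{5.5}$$

where the integral is taken against $x\mapsto H^0_{[0,x]}(g)$.

Let $a_J(g)$ be $L^3$ times the signed area between $\partial C(\lambda)$ and $g$ over $J$. Let $\tilde V_k(J,t)$ be the maximum of $H_J(g)+ta_J(g)$ over pinned tuples bounded by $R'$. Define $\tilde V^0_k(J,t)$ likewise, with $H_J^0(g)+t\int_Jg$.

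A pinned function bounded by $R'$ has slope $O(R')$. If it is admissible in one problem, its product with a factor $1-O(R'/L)$ is admissible in the other. By Lemma 5.1 this multiplication changes the criterion by at most $\Xi L^{-1/4}$ per unit length. Hence, w.o.p., for $|J|\le L^{1/10}$, $|t|\le\Xi$ and any value $\eta_J$ of $\eta$ on $J$,

$$|\tilde V_k(J,t)-\eta_J\tilde V^0_k(J,\eta_Jt)|\le1. \tag{5.6}$$

### 5.2 The local problem

Given a length $\ell$, call $x$ an *anchor* of a tuple if all the $|f_i(x)|$ and $|f_i'(x\pm)|$ are at most $\ell^3$.

**Lemma 5.2** *For $k=1,2$ there are powers $\ell\ge\xi^2$ and $\Xi$ of $\log M$ such that the following hold w.o.p., in both problems and for all intervals.*

(a) *If a $k$-tuple is admissible on $J$ and has no anchor in an interval $G\subset J$, possibly empty, then $H_J(g)\le V_k(J)+\Xi-|G|/\Xi$.*

(b) *Maximizers are bounded by $\Xi$, and $V_k(J)\le\Xi(1+|J|)$. For adjacent intervals, $0\le V_k(J\cup J')-V_k(J)-V_k(J')\le\Xi$.*

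(c) *Let $|J|\ge\Xi$, and let an endpoint of $J$ be an anchor. The tuple can be continued admissibly from that endpoint across $J$ so that it is bounded by $\Xi$ on $J$, vanishes beyond $J$, and has $H_J(g)\ge V_k(J)-\Xi$.*

**Proof of Lemma 5.2:** *Step 1: Reduction.* It is enough to prove:

$$\text{if } |J|=\ell \text{ and } H_J(g)\ge V_k(J)-1,\text{ then } J \text{ contains an anchor.} \tag{5.7}$$

Assume (5.7). If $|J|\le\ell^{17}$, then (a) follows from (5.4). Otherwise cut $J$ into tiles of length $\ell$ and a remainder. Select one anchor in each tile that contains one and lies at least $\ell^{17}$ from the ends of $J$. The selected anchors cut $J$ into stretches.

Redefine the tuple on every stretch of length at least $\ell^{17}$; these include the first and the last. At an end that is an anchor, continue the tuple to zero by (F3). On each anchor-free tile untouched by these continuations, insert a maximizer. Elsewhere on the stretch use zero.

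By (5.7), each inserted maximizer gains at least $1$. By (5.4), each continuation loses $O(\ell^{15})$, and each end of $J$ loses $O(\ell^{17}\xi)$. The total gain is therefore at least $\sum|G'|/(2\ell)-\ell^{18}$, where the sum is over the redefined stretches $G'$. The new tuple is pinned on $J$, and it is $O(\ell^{34})$ by (F1) and (F3). An interval without anchors lies within one stretch, so (a) follows.

By (a), a maximizer has an anchor in every interval of some polylogarithmic length, so it is bounded by $\Xi$. Applying (a) to its restrictions to $J$ and $J'$ gives near-additivity, and (5.4) bounds $V_k(J)$. For (c), use (F3) and then a maximizer on the rest of $J$.

*Step 2: The case $k=1$.* For either $k$, the hypothesis of (5.7) and (5.4) give $\int_Jg^2\le\ell^2$. Hence

$$\text{every unit subinterval of } J \text{ contains a point where } |g|\le\ell. \tag{5.8}$$

For $k=1$ take $\ell=\xi^2$. Then (F1) and (F2) give an anchor, which proves the lemma for $k=1$. Call its bound $\Xi_1$.

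*Step 3: A second function gains at a linear rate.* We show that in the flat problem, for large $M$,

$$EV_2([0,M])-EV_1([0,M])\gtrsim M. \tag{5.9}$$

Let $\hat f$ be a maximizer for $V_1([0,M])$, and move the origin to a point of $[M/3,2M/3]$. We first claim that there is a constant $K_0$ such that, with probability at least $0.9$, $\hat f$ can be made to vanish on $[-1,1]$ at a loss of at most $K_0$.

Let $I_i=[-4^i,4^i]$ for $i_0\le i\le i_1$, where $4^{i_1}\asymp M$ and $I_{i_1}$ lies in the original interval. Suppose the lemma holds on the original interval with parameter $M$, and on each $I_i$, $i<i_1$, with parameter $4^i$. For a large fixed $i_0$ this has probability at least $0.9$.

By (a), $\hat f$ has anchors in both outer quarters of $I_{i_1}$. Suppose it has anchors in both outer quarters of $I_{i+1}$. Between them it is $O(16^i)$. Connect them to zero at the ends of $I_i$ by (c), and insert a maximizer on $I_i$. Optimality and (a) give $H_{I_i}(\hat f)\ge V_1(I_i)-4\Xi$, where $\Xi$ belongs to $I_{i+1}$. By (a), $\hat f$ then has anchors in both outer quarters of $I_i$. At the last step insert zero instead of the maximizer. This proves the claim.

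Fix a small $\epsilon>0$. Let $\chi$ be admissible, compactly supported, and equal to $\epsilon-|x|$ on $[-2\epsilon,2\epsilon]$. Let $\phi=1$ on the triangle $\{0<y<\epsilon-|x|\}$, let $\phi=-\operatorname{sign}y$ on the rest of $[-1,1]^2$, and let $\phi=0$ elsewhere. Then

$$\phi(f):=\int\!\!\int_0^{f}\phi\ \le\ 2\epsilon^2-\int_{-1}^1\min(|f|,1).$$

On the event of the claim, any maximizer $f$ for the noise $W+K_1\phi$ has $\phi(f)\ge-K_0/K_1$. For large $K_1$ this gives $\int_{-1}^1\min(|f|,1)\le3\epsilon^2$. So every subinterval of length $\epsilon^{2/3}$ contains a point where $|f|\le3\epsilon^{4/3}$. By (F1) and (F2), rescaled, $f=O(\epsilon^{4/3})$ on $[-\frac12,\frac12]$.

Consequently $f>\chi$ at $\pm2\epsilon$. Replacing $f$ by $\max(f,\chi)$ on $[-2\epsilon,2\epsilon]$ increases $\phi(f)$ by at least $\epsilon^2/2$. The change in the unshifted $H$ is bounded by a tight random variable. For a large fixed $K_1$, the total gain is therefore at least $1$ with probability at least $1/2$.

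By (5.1), the following event has probability at least a constant $p_0>0$ under the unshifted noise: every maximizer exceeds $\chi$ at $\pm2\epsilon$ and gains at least $1$ from this replacement.

Now place order $M$ translates of $\chi$, with disjoint supports, in the middle third of $[0,M]$. Let $\bar\chi$ be their sum. Put $f_2=\bar\chi$ on the windows of radius $2\epsilon$ where the event occurs, and $f_2=\min(\bar\chi,\hat f)$ elsewhere. The pair $(\hat f,f_2)$ is admissible and pinned, and it gains at least $1$ in each such window. This proves (5.9).

*Step 4: The case $k=2$.* Take $\ell=\Xi_1^{10}$. We first show that, w.o.p.,

$$V_2(J)-V_1(J)\gtrsim\ell\qquad\text{whenever }|J|=\ell. \tag{5.10}$$

In the flat problem, use a fixed partition into pieces $I$ of length $\Xi_1^2$. Superadditivity of $V_2$, and (a) for $k=1$, give

$$V_2(J)-V_1(J)\ge\sum_{I\subset J}\{V_2(I)-V_1(I)\}-O(\Xi_1^9).$$

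By (5.9) the sum has mean $\gtrsim\ell$. It is an $O(\Xi_1^7)$-Lipschitz function of $W$, so Gaussian concentration gives (5.10). The curved case follows from (5.6), since tuples pinned on $J$ are $O(\ell^2)$.

Assume the hypothesis of (5.7). Let $J_i$ be the smallest interval containing $\{x\in J:f_i(x)\ge-\ell^2\}$. By (F1), $f_i\ge-3\ell^2$ on $J_i$. If $|J_1\cap J_2|\ge4$, its midpoint is an anchor, by (5.8) and (F2).

Suppose instead that $|J_1\cap J_2|<4$. On each component of $J\setminus J_2$, (5.8) and (F1) give $f_1\ge-2\ell-4>f_2$, except within distance $1$ of the ends. The same holds with the indices exchanged. Apart from $O(1)$ unit intervals, $J$ thus splits into at most four intervals on each of which $g$ is a single admissible function. The case $k=1$ gives $H_J(g)\le V_1(J)+O(\Xi_1)$, which contradicts (5.10). ◇

**Proof of Theorem 2.1:** (i) By Lemma 5.2(b), $0\le EV_k([0,2M])-2EV_k([0,M])\le\Xi$. Superadditivity and summation over doublings give (i), together with $EV_k(J)\le c_k|J|$. The inequality $c_*>0$ is (5.9).

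We record a scaling rule. Suppose the constraint is $f''\le\kappa$ and the cost is $\frac\gamma2\int g^2$, for constants $\kappa,\gamma\asymp1$. Rescaling $x$ by $\kappa^{3/7}\gamma^{2/7}$ and $y$ by $\kappa^{-1/7}\gamma^{4/7}$ shows that the mean is

$$c_k\kappa^{2/7}\gamma^{-1/7}M+O(\Xi). \tag{5.11}$$

(ii) Let $s_M$ be the standard deviation of $\Delta([0,M],0)\pm\Delta([0,M],t)$. Disjoint intervals give independent variables, so $|s_{2M}-\sqrt2s_M|\le\Xi$. Hence $s_M/\sqrt M$ is within $\Xi/\sqrt M$ of its limit along doublings. Cutting $[0,M]$ into pieces whose length is a power of two of order $M^{3/4}$ shows that this limit does not depend on the starting length. Polarization gives the expansion.

Maximizers are bounded by $\Xi$. For $|t|>2\Xi$ the two variables therefore agree w.o.p. with independent ones, and $|r(t)|\le\Xi/\sqrt M$. Thus $r(t)\to0$.

To see that $v_*>0$, restrict all tuples to $|f_i|\le R'$, with $R'$ a large power of $\log M$. W.o.p. this changes nothing. Shift the noise by

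$$\phi=-sy\,\mathbf 1\{0\le x\le M,\ |y|\le R'\},\qquad s=(MR'^3)^{-1/2}.$$

Then $\|\phi\|\le1$, and the shift multiplies the cost by $1+s$. By (5.11) and $c_*>0$, the mean of $\Delta$ changes by at least $\sqrt M/\Xi$. By the Cameron–Martin formula and Cauchy–Schwarz, this change is at most $\sqrt{e-1}$ times the standard deviation of $\Delta$. If $v_*=0$, that standard deviation would be $O(\Xi)$, a contradiction.

(iii) The idea is that rare local configurations of the noise force every maximizer to forget its boundary conditions.

*Step 1: Pinning at negligible loss.* Let $K=\lfloor(\log M)^{1/20}\rfloor$. We construct an event of probability $M^{-o(1)}$ that depends only on the noise above an interval $I$ with $|I|\asymp M^{1/8}$. On this event the following holds. If a tuple has anchors in both outer quarters of $I$ and cannot be improved inside $I$, then it can be modified inside $I$ to vanish on a fixed neighbourhood of the midpoint, at a loss of at most $e^{-K}$.

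Take the midpoint to be $0$, and define stages $-j_0\le j\le K$ by

$$h_j=1,\ M_j=4^{-j}K\quad(j\le0),\qquad h_j=K^{-j/2},\ M_j=K\quad(j\ge0).$$

Put $I_j=[-M_jh_j,M_jh_j]$ and $I=I_{-j_0}$. In *stage $j$ units*, $x$, $y$ and $H$ are divided by $h_j$, $h_j^2$ and $h_j^{3/2}$. Put

$$\phi=-\sum_{j=1}^K\big(h_j^{-7/2}-h_{j-1}^{-7/2}\big)\,y\,\mathbf 1\{x\in I_j,\ |y|\le K^4h_j^2\},\qquad \widetilde W=W-\phi,$$

$$H^{(j)}(g)=\widetilde W(g)-\tfrac12h_j^{-7/2}\int g^2 .$$

In stage $j$ units, $H^{(j)}$ is the flat problem for the rescaled $\widetilde W$.

Our event is that Lemma 5.2 holds for every $H^{(j)}$ on $I_j$, with parameter $M_j$ (and parameter $M$ for $j=-j_0$). If $\widetilde W$ were white noise, this would have probability at least $1/2$. Since $\|\phi\|^2\lesssim K^{15}$, (5.1) shows that it has probability $M^{-o(1)}$.

On subintervals of $I_j$ we have $H\le H^{(j)}$, with equality off $I_{\max(j+1,1)}$. For $j\ge1$ this requires $|g|\le K^4h_j^2$ there.

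Suppose the tuple has stage $j$ anchors in both outer quarters of $I_j$. Between them it is $O(M_j^2)$ in stage $j$ units. On $I_{j+1}$ it is therefore at most $M_{j+1}^4$ in stage $j+1$ units. Build a competitor as follows:

1. Connect the anchors to zero at the ends of $I_{j+1}$, by (c).
2. Use zero on $I'=I_{\max(j+2,1)}$.
3. Use maximizers of $H^{(j+1)}$ on the two components of $I_{j+1}\setminus I'$.

By (a) and (c), the first operation loses at most $4\Xi$ in stage $j$ units, hence at most $4\Xi K^{3/4}$ in stage $j+1$ units. Here $\Xi$ is a power of $\log M_j$. In stage $j+1$ units $|I'|=2\sqrt K$. By (b), the competitor's value on $I_{j+1}$ is within $\Xi\sqrt K$ of the pinned maximum $V^{(j+1)}$ of $H^{(j+1)}$. Optimality gives, in these units,

$$H^{(j+1)}_{I_{j+1}}(g)\ge H_{I_{j+1}}(g)\ge V^{(j+1)}-\Xi K^{3/4}.$$

By (a), intervals without stage $j+1$ anchors have length at most $\Xi K^{3/4}=o(M_{j+1})$. So the induction continues.

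At $j=K-2$ the competitor vanishes on $I_K$. By (a), its total loss is at most $\Xi K^{3/4}h_{K-1}^{3/2}\le e^{-K}$.

*Step 2: Variance of the derivative.* Let $\bar V_k(J,t)$ be the maximum of $H_J(g)+t\int_Jg$ over pinned tuples. It is convex in $t$. Complete the square and apply Lemma 5.2 at height $t$, joining the heights $0$ and $t$ by (F3). For each $|t|\le\Xi$ this gives, w.o.p.,

$$\bar V_k(J,t)=V_k(J,t)+W_J(t)+\tfrac12t^2|J|+O(\Xi). \tag{5.12}$$

By (a), its maximizers have anchors relative to height $t$ in every interval of length $\Xi$, and they are bounded by $\Xi$. Put

$$\mathcal D_M(t)=\bar V_k([-M,M],t)-\bar V_k([-M,0],t)-\bar V_k([0,M],t),\qquad M'=M^{1/4}.$$

Fix $t\in[0,1]$. Each of $[-M',0]$ and $[0,M']$ contains order $M^{1/8}$ disjoint translates of $I$. So w.o.p. the event of Step 1, moved to height $t$, occurs around some $a\in[-M',0]$ and some $a'\in[0,M']$.

Up to $O(e^{-K})$, each of the six maxima in $\mathcal D_M(t)-\mathcal D_{M'}(t)$ can then be taken over tuples equal to $t$ near those of $a,a'$ that lie in its interval. These restricted maxima split into sums at $a$ and $a'$, and all the terms cancel. Taking $t$ in a grid of mesh $M^{-5}$, we obtain w.o.p.

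$$\sup_{t\in[0,1]}|\mathcal R(t)|\lesssim e^{-K},\qquad \mathcal R=\mathcal D_M-\mathcal D_{M'} .$$

The function $\mathcal R$ is a signed sum of six convex functions whose slopes are at most $M\Xi$ in absolute value. Integration by parts gives $\int_0^1\mathcal R'^2\le M\Xi e^{-K}$. Also $|\mathcal D_{M'}'|\le M'\Xi$. Therefore the quantity $d_M^2=\int_0^1\mathrm{Var}\,\partial_t\bar V_k([0,M],t)\,dt$ satisfies

$$d_{2M}\le\sqrt2\,d_M+\Xi\big(M^{1/4}+M^{1/2}e^{-K/2}\big).$$

After division by $\sqrt M$ the errors are summable over $M=2^j$. Hence $d_M^2=O(M)$ along this sequence.

By (5.12), (ii) and Cauchy–Schwarz, $r(0)-r(t)=O(t^2)$. So the spectral measure of the positive definite function $r$ has a finite second moment. That moment is positive because $r$ is not constant. ◇

### 5.3 The white noise model

**Proof of Lemma 3.1:** Put $d=L^{1/10}$ and $C^\pm=C(\lambda\mp dL^{-2})$, and call $C^+\setminus C^-$ the *band*. By Lemma 5.1 on the unit square, w.o.p. every set $E$ considered below has noise at most $L^{3/4}(L^3|E|)^{1/4}\log L$ in absolute value. Off the band its cost is at least $dL^3|E|$. Hence

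$$|\text{noise}(E)|\le\tfrac12\,\text{cost}(E)+L^{0.97}\qquad\text{for } E \text{ off the band}. \tag{5.13}$$

In the band the noise is at most $L^{1.1}$. So every $U$ with $\mathcal H_\lambda(U)\ge-L$ has cost $O(L^{1.1})$.

Suppose all the convex parts of such a $U$ contain $O$. Then its radial function is Lipschitz. If $|g|$ reached $L^{0.9}$, the cost would be $\gtrsim L^{1.7}$. So $U$ belongs to the curved problem.

Now take any $U=\bigcup C_i$ with $\mathcal H_\lambda(U)\ge Z_k(\lambda)-1$. We show that each $C_i$ contains $O$. Put $C_i'=\mathrm{conv}\{(C_i\cap C^+)\cup O\}$ and $U'=\bigcup C_i'$.

A point $z\in C_i'$ in the band lies on a segment from some $z^*\in C_i\cap C^+$ to $O$. Such segments cross the band transversally, so $|z-z^*|=O(dL^{-2})$. Let $z_1,z_2,z_3$ be three such points, in this order along an arc of small fixed length, and separated by a large multiple of $\sqrt d/L$. By positive curvature, the chord $z_1^*z_3^*$ passes inside $C^-$ near $z_2$. So $z_2$ lies in the triangle $z_1^*z_2^*z_3^*\subset C_i$.

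It follows that the part of $C_i'\setminus C_i$ in the band is covered by $O(1)$ discs of radius $O(\sqrt d/L)$. Its area is $O(d^{3/2}L^{-3})$. With (5.13) this gives

$$\mathcal H_\lambda(U')\ge Z_k(\lambda)-O(L^{0.97}).$$

By Lemma 5.2(a), $U'$ has an anchor in every $x$-interval of length $L^{0.98}$. Thus each $C_i$ comes within $o(1)$ of every point of $\partial C(\lambda)$, and so contains $O$.

Lemma 5.2 now applies to $U$ itself. For a suitable $R$ it gives, w.o.p.,

$$V_k([0,S])\le Z_k^R(\lambda)\le Z_k(\lambda)\le V_k([0,S])+\Xi .$$

For the mean, consider the flat problems with constraints $f''\le1\pm\Xi/L$. Among pinned tuples with a given polylogarithmic bound, the curved class lies between these two classes. By (5.11), their constants are $c_k+O(\Xi/L)$.

Let $\psi\ge0$ be a $C^1$ weight with bounded supremum and total variation. For an admissible tuple in either flat problem, Lemma 5.2(a) gives

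$$\int_0^S\psi\,dH^0(g)=\int_0^\infty\sum_JH_J^0(g)\,ds\le\int_0^\infty\sum_J\{V_k^0(J)+\Xi\}\,ds ,$$

where $J$ runs over the components of $\{\psi>s\}$. The number of components has integral $O(1)$. So the right side has mean at most $c_k\int\psi+\Xi$.

Taking $\psi=\eta$ and using (5.5) gives the upper bound for $EZ_k$. For the lower bound, let $g$ maximize $H^0_{[0,S]}$ under the stricter constraint, and put $\bar\eta=\max\eta$. Write

$$\int\eta\,dH^0(g)=\bar\eta\,V_k^0([0,S])-\int(\bar\eta-\eta)\,dH^0(g),$$

and use the same inequality with $\psi=\bar\eta-\eta$. ◇

**Proof of Theorem 3.1:** Use the coordinates at $\lambda_0$, and let $R'$ be a sufficiently large power of $\log L$.

A tuple bounded by $R'$ can be made to vanish near any prescribed point by a change on an interval of length $O(R')$ that respects the bound. Take the minimum with a function descending slowly from $R'$ to $-R'$, then rise slowly to $0$, and do the same on the other side. By (5.4) the loss is at most $\Xi$.

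Put $\tilde\Delta=\tilde V_2-\tilde V_1$. This construction and Lemma 3.1 give, w.o.p.,

$$Z_2(\lambda)-Z_1(\lambda)=\tilde\Delta([0,S],t)+O(\Xi).$$

The construction also shows that $\tilde\Delta(\cdot,t)$ is additive up to $\Xi$ over two adjacent intervals. By Lemma 3.1 and the Lipschitz continuity of $A$, the mean of $\tilde\Delta([0,S],t)$ is $c_*LA(\lambda_0)+O(\Xi)$.

Bisect $[0,S]$ repeatedly until the blocks $J$ have length between $M/2$ and $M$. The additivity errors within one generation are independent. Truncation and Hoeffding's inequality give, w.o.p.,

$$\tilde\Delta([0,S],t)-E\tilde\Delta([0,S],t)=\sum_J\{\tilde\Delta(J,t)-E\tilde\Delta(J,t)\}+O(\Xi\sqrt{L/M}). \tag{5.14}$$

First take $M=L^{1/100}$. The summands are $M\Xi$-Lipschitz in $t$. By Hoeffding's inequality, the left side changes by at most $\Xi L^{1/2-1/200}$ when $t$ changes by at most $L^{-1/100}$. It is therefore enough to treat a grid of $p\le\Xi L^{1/100}$ values of $t$. The increments of $\zeta$ over the same distance are at most $\Xi L^{-1/100}$, w.o.p.

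Next take $M=L^{1/10}$. By (5.6) and (5.12), $\tilde\Delta(J,t)=\eta_J\Delta^0(J,\eta_Jt)+O(\Xi)$. By Theorem 2.1(ii), the sum in (5.14), divided by $\sqrt L$, has covariance

$$L^{-1}\int_0^S\eta^2\,r(\eta\,(t-t'))\,dx+O(\Xi L^{-1/20})=\rho(t-t')+O(\Xi L^{-1/20}).$$

We use Zaitsev's theorem [20]. A sum of independent centred vectors in $R^p$, each of norm at most $\tau$, can be coupled with a Gaussian vector of the same covariance. The distance between them exceeds $a$ with probability at most $c'p^{5/2}\exp\{-a/(c'p^{5/2}\tau)\}$, for an absolute constant $c'$. After truncation we have $\tau\le\Xi\sqrt p\,ML^{-1/2}$, so the distance is at most $L^{-1/4}$ w.o.p.

The covariance matrix differs from $(\rho(t-t'))$ by at most $p\,\Xi L^{-1/20}\le\Xi L^{-1/25}$ in operator norm. The square roots of the two matrices thus differ by at most $\Xi L^{-1/50}$. Applying both square roots to one standard normal vector completes the coupling. ◇

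### 5.4 The grid

**Proof of Lemma 3.2:** Rescale and translate so that the design points lie in $\mathbb Z^2$. Put $\nu(E)=\#(E\cap\mathbb Z^2)-|E|$. The covariances of $\mathbb X$ and $\mathbb Y$ differ by $\nu(U\cap U')=O(N)$.

We use two elementary facts.

- By Pick's theorem, a convex set $E$ whose lattice points are not collinear contains at most $2|E|+2$ of them.
- The boundary of a convex polygon in the square can be cut at vertices into $O(j)$ arcs. Each arc is a single edge, or has length at most $N/j$ and turns by at most $1/j$. The caps between the arcs and their chords have total area $O(N^2/j^2)$.

Apply these facts to the convex hull of the lattice points of a convex set. The chord endpoints are kept, so $O(N^2/j^2)$ lattice points are lost. This gives a net of cardinality $e^{O(j\log N)}$. By Dudley's bound,

$$E\sup\{|\mathbb X(U)-\mathbb X(U')|:\#((U\triangle U')\cap\mathbb Z^2)\le a\}\lesssim(N\log N)^{1/2}a^{1/4}. \tag{5.15}$$

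*Step 1: A net with few resonant edges.* Let $Q=N^{1/5}$. Call a direction *resonant* if its slope, relative to the nearer axis, is within $Q/N$ of a fraction with denominator at most $Q$. The resonant directions form $O(Q^2)$ intervals.

Given a convex set, first replace it by the convex hull of its points in $N^{-1}\mathbb Z^2$. This loses area $O(1)$ and no lattice point. Cut the boundary at vertices so that the directions of each arc lie in a single resonant or nonresonant interval.

Subdivide the nonresonant arcs as above, with $j=N^{3/5}$. Subdivide the resonant arcs into $O(Q^2)$ arcs that are single edges or have length at most $N/Q^2$. The caps have total area $O(N^{4/5})$.

Replace each arc by its chord. If the lattice points in its cap are collinear, keep the two extreme ones as well and take the convex hull. The new edges have directions in the same interval as the arc. Finally, take the Minkowski sum with a centred square of irrational half-side $\sqrt2N^{-5}$. This adds no lattice point and leaves none on the boundary.

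The resulting polygon has $O(N^{3/5})$ edges, of which $O(Q^2)$ are resonant. Its edges lie on lines from a fixed family of polynomial size. It differs from the original set by $O(N^{4/5})$, both in area and in number of lattice points.

Doing this to both parts of $U\in\mathcal B_2$ defines $\pi U$. By (5.15) and Lemma 5.1, replacing $U$ by $\pi U$ changes $\mathbb X$ and $\mathbb Y$ uniformly by $O_P(N^{7/10}\log N)$. So we may work on the net, replacing each $\mu_{k,\lambda}$ by its supremum over the fibres of $\pi$.

The net has log-cardinality $O(N^{3/5}\log N)$. Group its members according to the oriented resonant part of their boundary. That part consists of $O(Q^2)$ segments, each determined by three lines. So the number of groups is $\exp\{O(N^{2/5}\log N)\}$.

*Step 2: Discrepancy within a group.* We claim that

$$|\nu(U\triangle U')|\lesssim N^{4/5}\log N\qquad\text{for } U,U' \text{ in the same group}. \tag{5.16}$$

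Let $\psi(t)=t-\lfloor t\rfloor-\frac12$. Count the lattice points of a polygon $P$ column by column. If none lies on the boundary, this gives

$$\nu(P)=\oint_{\partial P}\big[\psi(y)\{dx-d\psi(x)\}-\psi(x)\,dy\big].$$

An edge $y=f(x)$ with slope at most $1$ in absolute value contributes $\pm\sum_x\psi(f(x))+O(1)$, the sum being over integers. For a steeper edge, adding the exact form $d\{\psi(x)\psi(y)\}$ gives the same formula with the axes exchanged.

The indicator of $U\triangle U'$ is a linear combination of the indicators of $O(1)$ convex polygons, namely the intersections of the four parts. Its boundary contains no resonant segment, because $U$ and $U'$ jump in the same way across each such segment. The resonant contributions therefore cancel. It remains to bound the nonresonant contribution of one convex polygon with $O(N^{3/5})$ edges.

By the Erdős–Turán inequality, this contribution is at most a constant times

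$$N^{3/5}+N/Q+\sum_{h\le Q}h^{-1}\sum_{\text{arcs}}\Big|\sum_xe^{2\pi ihf(x)}\Big| ,$$

with one arc for each nonresonant interval. On an arc $f'$ is monotone. By the Kusmin–Landau inequality [11, Theorem 2.1], the innermost sum is $O(1/\inf\operatorname{dist}(hf',\mathbb Z))$.

This distance is always at least $hQ/N$. It is at least $1/Q$ unless the interval is adjacent to a fraction $j/h$, and only $O(h)$ intervals are. So the sum over arcs is $O(N/Q+Q^3)$, which proves (5.16).

*Step 3: Interpolation.* The soft maximum $\beta^{-1}\log\sum e^{\beta x_i}$ exceeds the maximum by at most $\beta^{-1}$ times the logarithm of the number of terms.

For each triple $a=(\text{group},k,\lambda)$, let $s_a$ be the soft maximum of $x_U+\mu_{k,\lambda}(U)$ over the group, with $\beta=N^{-1/10}$. Terms equal to $-\infty$ are omitted. Replace the remaining maxima in $\mathcal T$, over groups and over levels, by soft maxima with $\beta'=N^{-3/10}$. The result $\Phi((s_a))$ is within $O(N^{7/10}\log N)$ of $\mathcal T$, and

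$$\sum_a|\partial_a\Phi|\le2,\qquad\sum_{a,b}|\partial_a\partial_b\Phi|\lesssim\beta'.$$

With $p_U=\partial_Us_a$, (5.16) gives

$$\sum_{U,U'}\nu(U\cap U')\,\partial_U\partial_{U'}s_a=\frac\beta2\sum_{U,U'}p_Up_{U'}\,\nu(U\triangle U')=O(\beta N^{4/5}\log N).$$

Let $\varphi$ be a smoothed indicator of a half-line, with transition width $\tau=N^{0.71}/2$. The Gaussian interpolation formula bounds the difference between the means of $\varphi\circ\Phi$ under $\mathbb X$ and under $\mathbb Y$ by a constant times

$$\tau^{-1}(\beta N^{4/5}\log N+\beta'N)+\tau^{-2}N=o(1).$$

This proves both inequalities. ◇

### 5.5 The test

**Proof of Theorem 4.1:** *Step 1: Reduction to white noise.* The function $\Delta_n$ is $1$-Lipschitz, so $\Lambda$ may be replaced by an equally spaced set $\Lambda_n$ of $n$ levels. Then $nT_n/\sigma=\mathcal T(\mathbb X)$, with

$$\mu_{k,\lambda}(U)=-\sigma^{-1}\sum_{X_i\in U\triangle C(\lambda)}|m(X_i)-\lambda| .$$

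Put $\mu^+(U)=-\sigma^{-1}n\int_{U\triangle C(\lambda)}\min(|m-\lambda|,N^{-3/10})$. Let $\mu^-$ equal $\mu^+$ on the class defining $Z_k^R(\lambda)$, and $-\infty$ elsewhere. The truncation is inactive on that class.

For $s\le N^{-3/10}$, the set $(U\triangle C(\lambda))\cap\{|m-\lambda|>s\}$ is a Boolean combination of $O(1)$ convex sets. Its lattice discrepancy is therefore $O(N)$. Integrating over $s$ gives

$$\mu^--O(N^{7/10})\le\mu_{k,\lambda}\le\mu^++O(N^{7/10}).$$

Apply Lemma 3.2 twice: with $\mu^+$ for $k=2$ and $\mu^-$ for $k=1$, and then the other way round. By Lemma 3.1, the distribution functions of $L^5T_n$ and of

$$\hat T=\max_{\lambda\in\Lambda_n}\{Z_2^R(\lambda)-Z_1^R(\lambda)\}$$

agree up to a shift $L^{0.49}$ and an additive error $o(1)$. With a single level in place of $\Lambda_n$, this and Theorem 3.1 prove the asymptotic normality.

*Step 2: A Gaussian tail.* Let $\bar\zeta=\zeta/\sqrt{\rho(0)}$ and $\omega=\omega(\lambda_0)$. If $u\to\infty$ and $1\le T\le u^{O(1)}$, then, uniformly in $\lambda_0$ and $m$,

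$$P\Big(\max_{[0,T]}\bar\zeta>u\Big)\sim\frac{T\omega}{2\pi}e^{-u^2/2}. \tag{5.17}$$

This is classical for a fixed process [14]; we check the uniformity. The upper bound is Rice's formula.

For the lower bound fix $\epsilon>0$. By Theorem 2.1(iii) there is $h\le\epsilon$, independent of $\lambda_0$ and $m$, such that the correlation is at most $\cos((1-\epsilon)\omega t)$ on $[0,h]$. By Slepian's comparison with the cosine process, the exceedance probability on an interval of length $h$ is at least $(1-\epsilon)h\omega e^{-u^2/2}/(2\pi)$.

Fill $[0,T]$ with such intervals, separated by gaps of length $\epsilon h$. Since $r(t)\to0$, the function $r$ is not periodic. So correlations at distance at least $\epsilon h$ are bounded by some $\bar\rho<1$. Borell's inequality, applied to $\bar\zeta(t)+\bar\zeta(t')$, bounds each joint exceedance probability by $\exp\{-u^2/(1+\bar\rho)+O(u)\}$. Bonferroni's inequality now gives (5.17).

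*Step 3: Independent windows.* By monotonicity it suffices to treat $x=x_n$ with $\Psi_n(x)=\tau$, for fixed $\tau\in(0,\infty)$. Write $u(\lambda)=u_n(x,\lambda)$.

Within distance $L^{-1/2}$ of any $\lambda$, the function $u_+$ is $O(1+u(\lambda)_+)$. Since $\Psi_n(x)$ is bounded, it follows that $u(\lambda)\gtrsim\sqrt{\log L}$ throughout $\Lambda$.

Divide $\Lambda$ into windows of length $TL^{-2}$ with $T\asymp R^2$, separated by gaps of length $3RL^{-2}$. The variable $Z_k^R(\lambda)$ depends only on the noise in $\{|m-\lambda|\le RL^{-2}\}$. Different windows are therefore independent.

Consider a window with endpoint $\lambda_0$. By Lemma 3.1, Theorem 3.1 and (5.17), the maximum over the window exceeds $L^5x+O(L^{0.49})$ with probability

$$(1+o(1))\frac{T\omega(\lambda_0)}{2\pi}e^{-u(\lambda_0)^2/2}+O(L^{-10}).$$

Indeed, if $u(\lambda_0)\le\log L$, then changing $u$ by $O(L^{-1/300})$ changes the leading term only by a factor $1+o(1)$. Larger values of $u$ give probability $O(L^{-10})$.

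These probabilities tend to zero uniformly, and their sum is $\Psi_n(x)+o(1)$. The same formula shows that the gaps contribute $O(\tau/R)+o(1)$ in total. Hence $P(T_n\le x)\to e^{-\tau}$. All the bounds depended only on $\delta$ and $\Lambda$. ◇

**Proof of Corollary 4.1:** The quantity $\Psi_n(yL^{-4})$ tends to $0$ for $y>c_*\max A$ and to $\infty$ for $y<c_*\max A$. This gives the first assertion.

Now let $b=u_n(x,\lambda_*)\asymp\sqrt{\log L}$. Only levels with $|\lambda-\lambda_*|\le\Xi L^{-1/4}$ contribute to $\Psi_n(x)$, and on these $B$ and $\omega$ may be treated as constant. With $j=1$ in case (a) and $j=2$ in case (b), Laplace's method gives

$$\Psi_n(x)\sim\frac{L^2\omega_*}{2\pi}e^{-b^2/2}\int_\Lambda\exp\{-b\vartheta L^{1/2}|\lambda-\lambda_*|^j\}\,d\lambda .$$

At $b=b_n+z/b_n$ this tends to $e^{-z}$. ◇

**Proof of Theorem 4.2:** Suppose Assumption 1 holds. By (4.1), with probability arbitrarily close to one the pair $(\hat m,\hat\sigma)$ satisfies it with a smaller fixed $\delta$. So Theorem 4.1 applies to the bootstrap distribution.

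The estimated values of $A,B,D,L$ have relative errors $O_P(n^{-1/13})$, uniformly on $\Lambda$. Wherever $|u_n|\le\log L$, the resulting change in $u_n$ is $O_P(n^{1/14-1/13})$. Hence the bootstrap distribution function is uniformly within $o_P(1)$ of $e^{-\Psi_n}$, and $e^{-\Psi_n(q_\alpha^*)}\to1-\alpha$ in probability. By Theorem 4.1, $e^{-\Psi_n(T_n)}$ is asymptotically uniform on $[0,1]$. Since $q_\alpha^*=O_P(n^{-4/7})$, the rejection probability tends to $\alpha$.

For continuous $m$, the bound (5.15) and the $O(N)$ discrepancy of convex sets show that $K_{n,\lambda}(U)\to\int_U(m-\lambda)$ in probability, uniformly over $\mathcal B_2$. Under the stated alternative $T_n$ thus stays bounded away from zero, while the critical value tends to zero. ◇
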